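# Influence Limitation Under Matroid Constraints: Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

A social network can limit the influence of harmful users by removing links. Medya, Silva and Singh studied this task for recorded propagation traces, allowing each user to lose at most $b$ incoming edges. They gave a randomized $(1-1/\mathrm e)$-approximation and argued that the factor is optimal.

We show that the achievable factor depends on the largest number $m$ of traces in which one user has a removable incoming edge. For $m=1$ the problem can be solved exactly. For every $m$, we give a deterministic polynomial-time algorithm with factor $1-1/\mathrm e+\Omega(\mathrm e^{-2m})$. Exponential decay is unavoidable: for $m\ge2$, the factor $1-1/\mathrm e+\mathrm e^{-m}$ is Unique-Games-hard with only $m$ traces in total. With two traces, the factor $0.698$ is already hard.

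## 1 Introduction

Removing links slows the spread of misinformation, but it also disturbs the users who lose them. Medya, Silva and Singh [1] balance these effects in the problem of *Influence Limitation under Matroid* (ILM). Influence is estimated from a log of past actions, and the number of removed edges entering each user is capped. They prove that the decrease in influence is monotone and submodular, and obtain the factor $1-1/\mathrm e$ from the continuous greedy algorithm [3].

They also state that no larger factor is possible. Their argument exhibits an instance of curvature one and invokes a lower bound of Vondrák [4]. That bound concerns general functions given by a value oracle, so it does not transfer to the explicit functions of ILM.

In this paper we use more than submodularity. The decrease in influence is a hitting probability of a Markov chain, and the problem is difficult only because several actions compete for the cap of one user. We measure this competition by the *load* $m$, which is at most the number of actions of the busiest user.

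Our contributions are the following:

- We solve ILM exactly when $m=1$ (Theorem 1).
- We give a deterministic algorithm with factor $1-1/\mathrm e+10^{-7}\mathrm e^{-2m}$. It runs in polynomial time even when $m$ is unbounded, so it exceeds the guarantee of [1] on every instance (Theorem 2).
- We show, by a reduction from Unique Games, that the gain over $1-1/\mathrm e$ cannot reach $\mathrm e^{-m}$ when $m\ge2$ (Theorem 3). Letting $m$ grow recovers the threshold stated in [1].

Thus, given the hardness of Unique Games, the optimal factor is $1-1/\mathrm e+\mathrm e^{-\Theta(m)}$. The gain of our algorithm is numerically very small, and we have not optimized its constant.

## 2 Influence Limitation

### 2.1 Credit Distribution Model

We use the model of Goyal, Bonchi and Lakshmanan [2]. Let $G=(V,E)$ be a directed graph with a time-stamped log of actions. An action $a$ defines an acyclic graph $G(a)=(V(a),E(a))$ on the users who performed it. Its edges are the edges $(u,v)\in E$ such that $u$ acted before $v$. Each carries a rational credit $\gamma_e(a)\ge0$.

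For a target set $X$, put $\Gamma_v(a)=1$ if $v\in X$, and otherwise
$$\Gamma_v(a)=\sum_{(u,v)\in E(a)}\Gamma_u(a)\,\gamma_{(u,v)}(a).$$
If $\mathcal A_v$ is the set of actions of $v$, the influence of $X$ is
$$\sigma=\sum_v\sum_{a\in\mathcal A_v}\frac{\Gamma_v(a)}{|\mathcal A_v|}.$$
We write $\Delta(B)$ for the decrease in $\sigma$ when the edges of $B$ are removed. As in [1], the other edges keep their credits.

### 2.2 Problem Definition

Let $C\subseteq E$ be a set of candidate edges, and let $C_v$ consist of those that enter $v$.

**Problem 1 (ILM [1]).** Given an integer $b\ge1$, find $B\subseteq C$ that maximizes $\Delta(B)$ subject to $|B\cap C_v|\le b$ for all $v$.

**Definition 1.** The *load* of an instance is $m=\max_v|\{a: C_v\cap E(a)\neq\emptyset\}|$.

| Symbol | Meaning |
|---|---|
| $\mathrm{OPT}$ | Optimal value, assumed positive |
| $\rho$ | $1-1/\mathrm e$ |
| $h(\lambda)$ | $(1-\mathrm e^{-\lambda})/\lambda=\int_0^1\mathrm e^{-\lambda s}\,ds$ |
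| $\mathcal P$ | $\{x\in[0,1]^C:\sum_{e\in C_v}x_e\le b\text{ for all }v\}$, with $x_e=0$ outside $C$ |
| $\mathbb E[Y;\mathcal T]$ | Expectation of $Y$ times the indicator of $\mathcal T$ |

**Theorem 1.** *ILM with load $1$ can be solved exactly in polynomial time.*

*Proof.* Each $C_v$ affects at most one action, so the actions can be treated separately. Process $G(a)$ in topological order. At $v\notin X$, remove the $b$ edges $(u,v)\in C_v\cap E(a)$ with the largest current values of $\Gamma_u(a)\gamma_{(u,v)}(a)$, or all of them if there are fewer than $b$.

Let $\Gamma$ be the resulting credits, and let $\Gamma'$ be the credits under any feasible $B'$. By induction along the order,
$$\Gamma'_v(a)\ge\sum_{(u,v)\in E(a)\setminus B'}\Gamma_u(a)\gamma_{(u,v)}(a)\ge\Gamma_v(a)$$
for all $v\notin X$. ∎

## 3 Influence as a Random Path

A *state* is a pair $(v,a)$ with $v\in V(a)$. Each edge $e=(u,v)\in E(a)$ with $v\notin X$ gives an *arc* $\alpha=(e,a)$ from $(u,a)$ to $(v,a)$, with $\gamma_\alpha=\gamma_e(a)$. For a state $i=(v,a)$, define recursively
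$$\mu_i=\frac1{|\mathcal A_v|}+\sum_{\alpha:i\to j}\gamma_\alpha\mu_j.$$
The sum of $\mu_i$ over the states whose user is in $X$ equals $\sigma$.

Our random path starts at such a state $i$ with probability $\mu_i/\sigma$. From any state $i$ it follows the arc $\alpha:i\to j$ with probability $P_\alpha=\gamma_\alpha\mu_j/\mu_i$, and it stops with the remaining probability. A path that ends at user $v$ then has probability $\prod_\alpha\gamma_\alpha/(\sigma|\mathcal A_v|)$. Expanding the recursion for $\Gamma$ gives
$$\Delta(B)/\sigma=\Pr[\text{the path uses an edge of }B].$$
In Sections 3 and 4 we divide $\Delta$ and $\mathrm{OPT}$ by $\sigma$.

Let $\alpha_1,\alpha_2,\dots$ be the arcs of the path and $e_1,e_2,\dots$ their edges. The multilinear extension of $\Delta$ is
$$f(x)=1-\mathbb E\prod_t(1-x_{e_t}).$$
It can be evaluated exactly by one backward pass over the states.

**Lemma 1.** *Given a rational $x\in\mathcal P$, a feasible set $B$ with $\Delta(B)\ge f(x)$ can be found in deterministic polynomial time.*

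*Proof.* The path enters each user at most once, so $f$ is affine in each block $(x_e)_{e\in C_v}$. The polytope of a block is integral. Replace the blocks, one at a time, by vertices that maximize this affine function. ∎

## 4 Matroid Constrained Problem

The algorithm builds three fractional solutions and rounds the best. Two come from concave programs. We show that if both are poor, a rescaling of the second must be good.

### 4.1 Continuous Relaxations

The first program is the Poisson relaxation of a coverage function [5]:
$$\max_{x\in\mathcal P}\ F(x),\qquad F(x)=1-\mathbb E\exp\Big(-\sum_tx_{e_t}\Big)\le f(x).\tag{P1}$$

The second has variables $x\in\mathcal P$, $\beta_i$ for each state, and $z_\alpha$ for each arc. In an integral solution, $\beta_i$ is the probability that the path avoids $B$ after state $i$. Likewise, $z_\alpha$ is the probability that $\alpha$, when traversed, is the last removed edge on the path. The constraints are
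$$1-\beta_i=\sum_{\alpha:i\to j}P_\alpha(z_\alpha+1-\beta_j)\quad\text{for every state }i,\tag{1}$$
$$0\le z_\alpha\le\min\{x_e,\beta_j\}\quad\text{for every arc }\alpha=(e,a)\text{ with head }j,\tag{2}$$
$$\sum_{\alpha\text{ entering }j}z_\alpha\le b\,\beta_j\quad\text{for every state }j.\tag{3}$$
They imply $0\le\beta_i\le1$. Write $z_t=z_{\alpha_t}$, and let $\beta_t$ be the value of $\beta$ at the head of $\alpha_t$. Put $Z=\sum_tz_t$ and $c=1-2/\mathrm e$. The program is
$$\max\ \mathbb E\,\psi(Z)\ \text{ subject to (1)–(3)},\qquad\psi(Z)=\rho Z-cZ(Z-1).\tag{P2}$$
Let $\mathcal F_t$ denote the history of the path through step $t$. Iterating (1) gives
$$\mathbb E\Big[\sum_{s>t}z_s\,\Big|\,\mathcal F_t\Big]=1-\beta_t.\tag{4}$$

Both programs maximize a concave function over an explicit rational polytope. Values and gradients can be computed to any precision by dynamic programming. The ellipsoid method [6] therefore finds feasible solutions with additive error $\delta\,\mathrm{OPT}$ in time polynomial in the input size and $\log(1/\delta)$. To set the precision, use $\mathrm{OPT}\ge\max_{e\in C}\Delta(\{e\})>0$.

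**Lemma 2.** *Let $w$ be the probability that the path uses at least two edges of an optimal set $B^*$. The value of (P1) is at least $\rho\,\mathrm{OPT}+(\mathrm e^{-1}-\mathrm e^{-2})w$. The value of (P2) is at least $\rho\,\mathrm{OPT}-2cw$.*

*Proof.* Let $x$ be the indicator of $B^*$. This gives the first claim.

For the second, let $\beta_j$ be the probability of avoiding $B^*$ after state $j$, and put $z_\alpha=x_e\beta_j$ for $\alpha=(e,a)$ with head $j$. Then (1)–(3) hold. Call a step in $B^*$ a *hit*. Counting last hits gives $\mathbb EZ=\mathrm{OPT}$. By (4),
$$\mathbb E[Z(Z-1)]=\mathbb E\sum_t\big(z_t^2+2z_t(1-\beta_t)-z_t\big)=\mathbb E\sum_{t\text{ a hit}}\beta_t(1-\beta_t).$$
Bound the term of the first hit by $1-\beta_t$. This contributes the probability that another hit follows, which is $w$. Bound the other terms by $\beta_t$. They contribute the probability that the last hit differs from the first, which is again $w$. ∎

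Define $Z_2=\sum_tz_t^2$ and $\Phi(Z)=Z\min\{(Z-1)^2,|Z-1|\}$. The next lemma shows that rounding gains over (P2) unless the $z_t$ are small and $Z$ is near $0$ or $1$.

**Lemma 3.** *Every feasible solution of (P2) satisfies*
$$f(x)-\mathbb E\psi(Z)\ge\tfrac1{25}\big(\mathbb E\Phi(Z)+\mathbb E[Z_2;Z\le2]\big).$$
*Moreover, $\psi(Z)\le1-\mathrm e^{-Z}$ for all $Z\ge0$.*

*Proof.* By (2) and the inequality $1-z\le\mathrm e^{-z-z^2/2}$,
$$f(x)\ge\mathbb E[1-\mathrm e^{-Z}]+\mathbb E\big[\mathrm e^{-Z}(1-\mathrm e^{-Z_2/2})\big].$$
If $Z\le2$, then $Z_2\le2$, and the second integrand is at least $\mathrm e^{-2}\rho Z_2/2\ge Z_2/25$.

Since $h(1)=\rho$ and $h'(1)=-c$,
$$1-\mathrm e^{-Z}-\psi(Z)=Z\,\big[h(Z)-h(1)-h'(1)(Z-1)\big].$$
On $[0,2]$ we have $h''\ge h''(2)=(1-5\mathrm e^{-2})/4>2/25$. There the bracket is at least $(Z-1)^2/25$. By convexity it is at least $(Z-1)/25$ for $Z\ge2$. ∎

### 4.2 Rescaling

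For an arc $\alpha$ with head $j$, put $y_\alpha=z_\alpha/\beta_j$, where $0/0=0$. Define
$$\hat x_e=\frac1m\sum_ay_{(e,a)}.\tag{5}$$
By (2) and (3), the vector $y$ of each action lies in $\mathcal P$. At most $m$ actions contribute to a block $C_v$, so $\hat x\in\mathcal P$.

To see why this helps, suppose that $Z=1$ on every path. By (4), $\beta_t=z_1+\dots+z_t$. Then $\sum_ty_{\alpha_t}$ is a Riemann sum for the divergent integral $\int_0^1d\beta/\beta$. If the steps are small enough, it outweighs the factor $1/m$. The next lemma makes this argument robust.

**Lemma 4.** *Let $\mathcal T$ be the event $\frac12\le Z\le2$. For $0<\theta\le\frac12$,*
$$f(\hat x)\ge\big(1-(2\theta)^{1/m}\big)\Pr[\mathcal T]-\frac1m\left(\frac{\mathbb E[Z_2;\mathcal T]}{2\theta^2}+\mathbb E\frac{(1-Z)^+Z}{\theta(Z+\theta)}\right).$$

*Proof.* Let $Y=\sum_ty_{\alpha_t}$. Then $f(\hat x)\ge\mathbb E[1-\mathrm e^{-Y/m}]$.

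Put $A_t=z_1+\dots+z_t$ and $D_t=\mathbb E[(1-Z)^+\mid\mathcal F_t]$. Equation (4) gives
$$\beta_t=A_t+\mathbb E[1-Z\mid\mathcal F_t]\le A_t+\theta+D_t.$$
Consequently,
$$Y\ge\sum_t\frac{z_t}{A_t+\theta}-L,\qquad L=\sum_t\frac{z_tD_t}{(A_t+\theta)^2}\ge0.$$
The coefficient of $D_t$ is determined by $\mathcal F_t$, so $D_t$ can be replaced by $(1-Z)^+$ inside the expectation. Hence
$$\mathbb EL\le\mathbb E\Big[(1-Z)^+\int_0^Z\frac{ds}{(s+\theta)^2}\Big]=\mathbb E\frac{(1-Z)^+Z}{\theta(Z+\theta)}.$$

Next apply $r/(1+r)\ge\ln(1+r)-r^2/2$ with $r=z_t/(A_{t-1}+\theta)$. The logarithms telescope, and we get
$$\sum_t\frac{z_t}{A_t+\theta}\ge\ln\Big(1+\frac Z\theta\Big)-\frac{Z_2}{2\theta^2}.$$
On $\mathcal T$ we therefore have $Y\ge\ln\frac1{2\theta}-Z_2/(2\theta^2)-L$. The lemma follows because $1-\mathrm e^{-Y/m}$ is nonnegative, increasing and $(1/m)$-Lipschitz for $Y\ge0$. ∎

### 4.3 The Algorithm

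> **Algorithm 1.** Let $\delta=10^{-7}\mathrm e^{-2m}$.
> 1. Solve (P1) to additive error $\delta\,\mathrm{OPT}$, obtaining $x'$.
> 2. Solve (P2) to the same error, obtaining $(x,z,\beta)$.
> 3. Compute $\hat x$ from (5).
> 4. Among $x'$, $x$ and $\hat x$, take the vector with the largest value of $f$, and round it by Lemma 1.

**Theorem 2.** *Algorithm 1 is deterministic and runs in polynomial time. On an instance of load $m$, it returns a feasible set $B$ with*
$$\Delta(B)\ge\Big(1-\frac1{\mathrm e}+10^{-7}\mathrm e^{-2m}\Big)\mathrm{OPT}.$$

*Proof.* The running time is polynomial because $\log(1/\delta)=O(m)$. If $f(x')$ or $f(x)$ is at least $(\rho+\delta)\mathrm{OPT}$, we are done. Assume that both are smaller.

By Lemma 2, the assumption on $x'$ gives $(\mathrm e^{-1}-\mathrm e^{-2})w\le2\delta\,\mathrm{OPT}$. Thus $2cw\le5\delta\,\mathrm{OPT}$, and the computed solution of (P2) satisfies
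$$\mathbb E\psi(Z)\ge(\rho-6\delta)\mathrm{OPT}.\tag{6}$$
Put $\eta=175\delta$. Lemma 3 and the assumption on $x$ give
$$\mathbb E\Phi(Z)+\mathbb E[Z_2;\mathcal T]\le\eta\,\mathrm{OPT}.\tag{7}$$

Since $f(x)\ge(1-\mathrm e^{-1/2})\Pr[\mathcal T]$, we have $\Pr[\mathcal T]\le2\,\mathrm{OPT}$. On $\mathcal T$ we have $(Z-1)^2\le2\Phi(Z)$, and outside $\mathcal T$ we have $Z\le4\Phi(Z)$. By (7) and Cauchy–Schwarz,
$$\mathbb E[|Z-1|;\mathcal T]\le2\sqrt\eta\,\mathrm{OPT},\qquad\mathbb E[Z;\mathcal T^c]\le4\eta\,\mathrm{OPT}.\tag{8}$$
Also $\psi(Z)\le1-\mathrm e^{-Z}\le\min\{Z,\ \rho+(Z-1)/\mathrm e\}$. So (6) and (8) yield
$$(\rho-6\delta)\mathrm{OPT}\le\rho\Pr[\mathcal T]+\big(2\sqrt\eta/\mathrm e+4\eta\big)\mathrm{OPT}.$$
As $\sqrt\eta<0.01$, this implies $\Pr[\mathcal T]\ge(1-2\sqrt\eta)\mathrm{OPT}$.

Apply Lemma 4 with $\theta=\frac12\mathrm e^{-m-1}$, for which $\sqrt\eta\le\theta/20$. Its last integrand is at most $|Z-1|/\theta$ on $\mathcal T$ and at most $Z/\theta^2$ elsewhere. By (7) and (8), the error term in parentheses is at most
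$$\Big(\frac\eta{2\theta^2}+\frac{2\sqrt\eta}\theta+\frac{4\eta}{\theta^2}\Big)\mathrm{OPT}\le0.12\,\mathrm{OPT}.$$
Finally,
$$1-(2\theta)^{1/m}=\rho+\mathrm e^{-1}(1-\mathrm e^{-1/m})\ge\rho+\frac{0.23}m,\qquad2\sqrt\eta\le\frac\theta{10}\le\frac{0.01}m.$$
Therefore $f(\hat x)\ge(\rho+0.1/m)\mathrm{OPT}\ge(\rho+\delta)\mathrm{OPT}$. ∎

The proof is unchanged if each user has an individual cap $b_v\ge1$.

## 5 Hardness with Few Actions

A *unique game* is a bipartite multigraph on $\mathcal U\cup\mathcal V$, without isolated vertices, whose edges $(u,v,\pi)$ carry permutations $\pi$ of $[R]$. A labeling $\ell$ satisfies an edge if $\pi(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that one labeling satisfies.

Khot's Unique Games Conjecture [7] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof is given in the recent preprint [8]. We keep the statement as an explicit hypothesis.

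For $m\ge2$, let $\lambda_m$ be the positive root of
$$\lambda+\tfrac12\mathrm e^{-(m-1)\lambda}=1.$$
The left side is convex. It is below $1$ at $0$ and at $\ln2$, and above $1$ at $1$. So the root is unique and lies in $(\ln2,1)$.

**Theorem 3.** *Assume the Unique Games statement above. For every $m\ge2$, it is NP-hard to approximate ILM within any constant greater than $h(\lambda_m)$. This holds for logs with exactly $m$ actions, in which each credit is the reciprocal of the in-degree of its head in $G(a)$. Moreover,*
$$h(\lambda_m)<1-1/\mathrm e+\mathrm e^{-m}.$$

| $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $h(\lambda_m)$, rounded up | 0.698 | 0.654 | 0.640 | 0.635 |

In the reduction, each action carries a string of bits that gradually switch from $0$ to $1$. A good labeling singles out one coordinate. Removing the edges on which that coordinate switches cuts about a $\lambda$ fraction of the paths, almost never twice. Without a good labeling, we show that no solution does noticeably better than independent removals, which cut a $1-\mathrm e^{-\lambda}$ fraction.

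### 5.1 Construction

The first lemma describes how the actions share the caps. The number $\varphi_t$ will be the density of ones after step $t$. The number $p_t$ will be the fraction of the users at step $t$ that spend their cap on the given action.

**Lemma 5.** *Fix $m\ge2$ and a rational $\lambda\in(\ln2,\lambda_m)$. There is $\chi>0$ with the following property. Let $K\ge10$ and $n=\lambda K$ be integers, and put $q=1/K$ and $N=mn$. Then there are rationals $\varphi_0,\dots,\varphi_N\in[\chi,1-\chi]$ and $p_1,\dots,p_N$ such that:*

1. *$\chi\le p_t\le\varphi_t$ and $\varphi_t-\varphi_{t-1}=qp_t$ for all $t\in[N]$;*
2. *$[N]$ splits into $n$ groups of size $m$, and $\sum p_t=1$ over each group.*

*In particular, $\varphi_N-\varphi_0=\lambda$.*

*Proof.* Deferred to Appendix A. ∎

Let $M$ be a common denominator of these numbers. Choose sets $I_t\subseteq J_t\subseteq[M]$ of densities $p_t$ and $\varphi_t$, so that the sets $I_t$ of each group partition $[M]$. For $\omega\in[M]^R$, let $J_t(\omega)$ be the string with bits $\mathbf 1[\omega_i\in J_t]$. For a string $\xi$, write $(\xi\circ\pi)_i=\xi_{\pi(i)}$.

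Index both the actions and the members of each group by $\mathbb Z_m$. If $t$ is member $k$ of group $s$, then action $a$ uses the *type* $\tau(a,t)=(s,k-a)$ at step $t$. There are $N$ types, and each action uses each type once. The steps at which the $m$ actions use a given type form one group.

Given a unique game, we create the following users:

- *gates* $(\tau,v,\omega)$, for every type $\tau$, every $v\in\mathcal V$ and every $\omega\in[M]^R$;
- *hubs* $(a,t,u,\xi)$, for $0\le t\le N$, $u\in\mathcal U$ and $\xi\in\{0,1\}^R$;
- *relays* $(a,t,v,\xi)$, for $0\le t<N$, $v\in\mathcal V$ and $\xi\in\{0,1\}^R$;
- one *collector* for each action $a$.

Gates perform all actions. Every other user performs only its own. The set $X$ consists of the hubs with $t=0$. Action $a$ has the following edges:

1. For each game edge $(u,v,\pi)$, each $\xi$ and each $t<N$, an edge from hub $(a,t,u,\xi\circ\pi)$ to relay $(a,t,v,\xi)$.
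2. For each $t\in[N]$, each gate $(\tau(a,t),v,\omega)$ and each $r\in[K]^R$, a *candidate* edge into that gate from relay $(a,t-1,v,\xi)$, where
$$\xi_i=\mathbf 1[\omega_i\in J_t]-\mathbf 1[\omega_i\in I_t\text{ and }r_i=1].$$
3. For each game edge $(u,v,\pi)$, each $\omega$ and each $t\in[N]$, an edge from gate $(\tau(a,t),v,\omega)$ to hub $(a,t,u,J_t(\omega)\circ\pi)$.
4. For each game edge $(u,v,\pi)$ and each $\omega$, an edge from hub $(a,N,u,J_N(\omega)\circ\pi)$ to the collector.

Set $b=K^{R-1}$. Subdivide every edge by a new user who performs only its action. For a candidate edge, only the half entering the gate remains a candidate. This removes parallel edges. With time stamps in topological order, it also ensures that $G(a)$ is exactly the graph described.

Fix $\varepsilon>0$. Attach $\Lambda$ private leaves to each collector by outgoing edges, where $\varepsilon\Lambda$ exceeds the number of all other users. All credits are reciprocals of in-degrees. For fixed parameters, the instance has polynomial size.

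Consider the walk that starts at the collector of $a$ and follows uniformly random incoming edges of $G(a)$ backwards until it reaches $X$. Let $\operatorname{val}(B)$ be the probability that it meets $B$, averaged over $a$. Each user contributes at most $1$ to $\Delta$, so
$$\operatorname{val}(B)\le\frac{\Delta(B)}{m\Lambda}\le\operatorname{val}(B)+\varepsilon.\tag{9}$$

The walk visits hubs $H_t$, gates $W_t$ and relays $Q_t$ in the order
$$H_N,\ W_N,\ Q_{N-1},\ H_{N-1},\ \dots,\ W_1,\ Q_0,\ H_0.$$
It has the following marginal distributions:

- Each of the $2N$ game edges used after $H_N$ is uniform.
- The string at $H_t$ or $Q_t$ has independent bits of mean $\varphi_t$, independent of the game vertex.
- The string $\omega$ at $W_t$ is uniform and independent of the game vertex.

These follow by downward induction on $t$. The stated law of $H_t$ is proportional to in-degree, so the next edge is uniform among the edges of rule 3 at step $t$. Rule 2 then produces independent bits of mean $\varphi_t-qp_t=\varphi_{t-1}$, and rule 1 only permutes them.

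### 5.2 Completeness

**Lemma 6.** *If the game has value at least $1-\zeta$, then some feasible $B$ has $\operatorname{val}(B)\ge\lambda-2N\zeta$.*

*Proof.* Let $\ell$ be an optimal labeling. At a gate $(\tau,v,\omega)$, exactly one pair $(a,t)$ with $\tau(a,t)=\tau$ has $\omega_{\ell(v)}\in I_t$. Remove the $K^{R-1}=b$ edges of that action with $r_{\ell(v)}=1$.

Follow the bit indexed by the label of the current game vertex. With probability at least $\varphi_N-\varphi_0-2N\zeta$, this bit is $1$ at $H_N$, it is $0$ at $H_0$, and all game edges in between are satisfied. Satisfied game edges preserve the bit, so it must change under rule 2 at some step $t$. This requires $\omega_{\ell(v)}\in I_t$ and $r_{\ell(v)}=1$, so that edge is in $B$. ∎

### 5.3 Soundness

Fix a feasible $B$ and an action. Let $\kappa_t$ indicate that the walk's candidate edge at $W_t$ lies in $B$. Put
$$q_t=\mathbb E[\kappa_t\mid W_t]\le b/K^R=q,\qquad\Pi_t=\prod_{i\le t}(1-q_i).$$
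For a fixed step $t$ and a function $g$ of the relay $Q_{t-1}$, write
$$Dg=g(Q_{t-1})-\mathbb E[g(Q_{t-1})\mid W_t].$$
The next lemma says that a gate gains almost nothing from choosing which edges of an action to remove.

**Lemma 7.** *Suppose that $K$ is sufficiently large in terms of $\chi$ and $\varepsilon$, and that the game has value at most $q$. Then for every $t$, the function $g=\mathbb E[\Pi_{t-1}\mid Q_{t-1}]$ satisfies $\mathbb E[\kappa_t|Dg|]\le4\varepsilon q$.*

*Proof.* Deferred to Appendix B. ∎

**Lemma 8.** *Under the assumptions of Lemma 7, every feasible $B$ satisfies*
$$\operatorname{val}(B)\le1-\mathrm e^{-\lambda/(1-q)}+4m\varepsilon.$$

*Proof.* We have the telescoping identity
$$\prod_{t}(1-\kappa_t)-\Pi_N=\sum_t\Pi_{t-1}(q_t-\kappa_t)\prod_{i>t}(1-\kappa_i).$$
Consider term $t$. Its last product lies in $[0,1]$ and is independent of the other factors given $W_t$. Given $Q_{t-1}$, the factor $\Pi_{t-1}$ is independent of $(\kappa_t,W_t)$. So the expectation of the term is, in absolute value, at most
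$$\mathbb E\big|\operatorname{Cov}(\kappa_t,g(Q_{t-1})\mid W_t)\big|\le\mathbb E[\kappa_t|Dg|]\le4\varepsilon q.$$
Since $Nq=m\lambda\le m$, the walk avoids $B$ with probability at least $\mathbb E\Pi_N-4m\varepsilon$.

A gate of a given type has the same distribution in all actions. At each gate, the fractions of edges removed from the $m$ actions sum to at most $q$. Hence the average over actions of $\mathbb E\sum_tq_t$ is at most $Nq/m=\lambda$.

Finally, $\Pi_N\ge\exp(-\sum_tq_t/(1-q))$. By Jensen's inequality, the average of $\mathbb E\Pi_N$ over the actions is at least $\mathrm e^{-\lambda/(1-q)}$. ∎

*Proof of Theorem 3.* Choose, in this order, $\lambda$ close to $\lambda_m$, $\varepsilon$ small, $K$ large, and $\zeta\le\min\{q,\varepsilon/N\}$. By (9) and Lemmas 6 and 8, it is NP-hard to distinguish
$$\frac{\mathrm{OPT}}{m\Lambda}\ge\lambda-2\varepsilon\qquad\text{from}\qquad\frac{\mathrm{OPT}}{m\Lambda}\le1-\mathrm e^{-\lambda/(1-q)}+(4m+1)\varepsilon.$$
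The ratio of these bounds can be made arbitrarily close to $h(\lambda_m)$.

For the last claim, $\lambda_m>\ln2$ gives $(m-1)(1-\lambda_m)\le(m-1)2^{-m}\le\frac14$. Therefore
$$1-\lambda_m=\tfrac12\mathrm e^{-(m-1)\lambda_m}\le\tfrac12\mathrm e^{5/4-m}<2\mathrm e^{-m}.$$
Now use $h(1)=\rho$ and $|h'|\le\frac12$. ∎

## 6 Previous Work

**Limiting propagation.** The closest work is [1], which introduced ILM. To our knowledge, its factor was the best known for general instances. Submodularity also underlies edge deletion in the linear threshold model [9] and the interdiction of Markovian evaders [10], both under a global budget. Liu and Tao [11] prove APX-hardness of linear threshold influence maximization on acyclic graphs.

**Factors above $1-1/\mathrm e$.** Better factors are known for bounded curvature [4, 12], for coverage with bounded frequency [13], and for constraints of high density [14]. In ILM, the last two require few candidate edges on each path and a bounded ratio $|C_v|/b$, respectively. A bound on the load limits none of these parameters. The function $h$ in Theorem 3 is the one that appears in the curvature bound of [4]. For general coverage functions under a partition matroid, hardness at $1-1/\mathrm e$ is classical [15, 16]. Those reductions use unboundedly many elements, and their direct encoding needs one action per element.

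**Techniques.** Program (P1) follows Dughmi, Roughgarden and Yan [5], and Lemma 1 is a simple case of pipage rounding [13]. Theorem 1 is backward induction for a Markov decision process. Constraints (1)–(3) linearize products as in Sherali and Adams [17]. Equation (4) is modeled on the standard decomposition of Azéma's supermartingale for a last passage time. The long-code framework and the decoding of influences come from [18]. Dictatorship tests along directed paths were used for deletion problems by Svensson [19] and Lee [20].

## 7 Conclusions

We have determined the approximability of ILM as a function of the load, up to a constant in the exponent. Load one is tractable. For $m\ge2$, a gain of $10^{-7}\mathrm e^{-2m}$ over $1-1/\mathrm e$ is achievable, and a gain of $\mathrm e^{-m}$ is Unique-Games-hard. We do not know the correct exponent, or the exact threshold for two actions. Our results use the per-user caps and make no claim about the globally budgeted problem of [1].

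## Appendix

### A Proof of Lemma 5

Let $T=(m-1)n$. For $0\le t\le T$, set $\varphi_t=\frac12(1-q)^{T-t}$, and set $p_t=\varphi_t$ when $t\ge1$. Then $\varphi_t-\varphi_{t-1}=qp_t$. Define
$$S=\frac12\sum_{k=0}^{m-2}(1-q)^{kn},\qquad\text{so that}\qquad\frac12\le S\le\frac1{2(1-\mathrm e^{-\lambda})}<1.$$
For $s\in[n]$, set $p_{T+s}=1-S(1-q)^{s-1}$ and $\varphi_{T+s}=\varphi_{T+s-1}+qp_{T+s}$.

Group $s$ consists of $T+s$ and the indices $kn+1-s$ for $1\le k\le m-1$. The numbers $p_t$ at the latter indices sum to $S(1-q)^{s-1}$. This proves property 2, and gives $\varphi_N-\varphi_0=qn=\lambda$.

We next check that $p_{T+s}\le\varphi_{T+s}$. Put $y=(1-q)^s$. Then $\varphi_{T+s}=\frac12+qs-S(1-y)$ and $p_{T+s}\le1-Sy$, so
$$\varphi_{T+s}-p_{T+s}\ge qs-\tfrac12+S(2y-1).$$
If $y\ge\frac12$, this is nonnegative because $S\ge\frac12$ and $qs\ge1-y$. If $y<\frac12$, use $S\le1$ and $qs\ge0.9\ln(1/y)$. The expression is then at least
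$$0.9\big(\ln(1/y)+2y\big)-\tfrac32\ge0.9(1+\ln2)-\tfrac32>0.$$

Finally,
$$\varphi_0\ge\tfrac12\mathrm e^{-2(m-1)},\qquad p_t\ge\min\{\varphi_0,1-S\},\qquad\varphi_N\le\lambda+\tfrac12\mathrm e^{-(m-1)\lambda}<1.$$
Together with the upper bound on $S$, these give a constant $\chi>0$ independent of $K$. ∎

### B Proof of Lemma 7

**Tools.** A function on the hubs or relays of one level is a family of functions on $\{0,1\}^R$, one for each game vertex. We expand each in the orthonormal Fourier basis for the bias $\varphi$ of that level. The superscripts $=k$, $\le d$ and $>d$ denote parts by degree.

For a function $\phi$ on the cube, let $\partial_i\phi$ be its value at $\xi_i=1$ minus its value at $\xi_i=0$. Then
$$\varphi(1-\varphi)\|\partial_i\phi\|_2^2=\sum_{S\ni i}\hat\phi(S)^2.$$
Let $\operatorname{Inf}_i(\phi)$ be the same sum restricted to $|S|\le d$. It is convex in $\phi$, and $\sum_i\operatorname{Inf}_i(\phi)\le d$ when $|\phi|\le1$.

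We use two standard inequalities.

- *Hypercontractivity* [21, Chapter 10]. If $\phi$ has degree at most $d$ and $\varphi\in[\chi,1-\chi]$, then $\|\phi\|_4\le O_{d,\chi}(1)\,\|\phi\|_2$.
- *The Burkholder–Rosenthal inequality* [22]. Martingale differences $\nu_i$ with respect to a filtration $(\mathcal G_i)$ satisfy
$$\mathbb E\Big(\sum_i\nu_i\Big)^4\le O(1)\Big[\mathbb E\Big(\sum_i\mathbb E[\nu_i^2\mid\mathcal G_{i-1}]\Big)^2+\sum_i\mathbb E\nu_i^4\Big].$$

Choose $d$, depending only on $\chi$ and $\varepsilon$, so that $k\mathrm e^{-\varepsilon\chi k}\le\varepsilon^2\chi^2$ for all $k>d$. We may assume $q\le\varepsilon$.

**Step 1: Discarding recent steps.** Let $j=t-1-\lceil\varepsilon/q\rceil$ and $\bar g=\mathbb E[\Pi_j\mid Q_{t-1}]$, with $\Pi_j=1$ if $j\le0$. Then $0\le\bar g-g\le q\lceil\varepsilon/q\rceil\le2\varepsilon$. Hence
$$\mathbb E[\kappa_t|D(g-\bar g)|]\le2\varepsilon q.\tag{10}$$
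If $j\le0$, then $D\bar g=0$ and we are done. Assume from now on that $j\ge1$.

**Step 2: Fourier decay.** By the Markov property, $\bar g$ arises from the $[0,1]$-valued function $\mathbb E[\Pi_j\mid H_j]$ by conditioning successively on $Q_j,H_{j+1},\dots,H_{t-1},Q_{t-1}$. These conditional expectations are composed of two kinds of operators.

The first kind averages coordinate permutations over game edges. It preserves degrees and is an $L^2$ contraction.

The second kind passes from the string $\xi$ at $Q_{s-1}$ to the string $J_s(\omega)$ at $W_s$. The coordinate pairs of these strings are independent. In each pair the first bit is at most the second, so their squared correlation is
$$\frac{\varphi_{s-1}(1-\varphi_s)}{\varphi_s(1-\varphi_{s-1})}\le\frac{\varphi_{s-1}}{\varphi_s}.$$
This operator therefore preserves degrees, and multiplies the squared norm in degree $k$ by at most $(\varphi_{s-1}/\varphi_s)^k$.

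The product of these ratios is $\varphi_j/\varphi_{t-1}\le1-(\varphi_{t-1}-\varphi_j)\le\mathrm e^{-\varepsilon\chi}$. By the choice of $d$,
$$\sum_i\|\partial_i\bar g^{>d}\|_2^2\le\chi^{-2}\sum_{k>d}k\,\|\bar g^{=k}\|_2^2\le\varepsilon^2.\tag{11}$$
Here the norms include the average over the game vertex.

**Step 3: Small influences.** Let $\phi_u(\xi)=\mathbb E[\Pi_j\mid H_{t-1}=(a,t-1,u,\xi)]\in[0,1]$. Then $\bar g_v(\xi)$ is the average of $\phi_u(\xi\circ\pi)$ over the game edges at $v$. By convexity, $\operatorname{Inf}_i(\bar g_v)$ is at most the average of $\operatorname{Inf}_{\pi^{-1}(i)}(\phi_u)$.

Label each $v$ by a coordinate that maximizes $\operatorname{Inf}_i(\bar g_v)$. Label each $u$ at random, giving label $i$ probability at least $\operatorname{Inf}_i(\phi_u)/d$. The expected fraction of satisfied edges is at least $\frac1d\mathbb E_v\max_i\operatorname{Inf}_i(\bar g_v)$. Since the game has value at most $q$,
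$$\mathbb E_v\max_i\operatorname{Inf}_i(\bar g_v)\le dq.\tag{12}$$

**Step 4: Moment bounds.** Given $W_t$, the bits $\xi_i$ of $Q_{t-1}$ are independent. Each is either constant or equal to $0$ with probability $q$. Their second and fourth central moments are thus at most $q$.

Reveal these bits one at a time. For any function $\phi$ of the relay, this writes $D\phi$ as a sum of the martingale differences
$$\nu_i=(\xi_i-\mathbb E[\xi_i\mid W_t])\,U_i,\qquad U_i=\mathbb E[\partial_i\phi\mid W_t,\xi_1,\dots,\xi_{i-1}].$$

First take $\phi=\bar g^{>d}$. Orthogonality and (11) give $\mathbb E(D\phi)^2\le q\varepsilon^2$. By Cauchy–Schwarz,
$$\mathbb E[\kappa_t|D\bar g^{>d}|]\le\varepsilon q.\tag{13}$$

Next take $\phi=\bar g^{\le d}$, and condition on the game vertex $v$. Jensen's inequality and hypercontractivity give $\|U_i\|_4^2\le O_{d,\chi}(1)\operatorname{Inf}_i(\bar g_v)$. By the Burkholder–Rosenthal inequality,
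$$\mathbb E[(D\phi)^4\mid v]\le O(1)\Big[q^2\Big(\sum_i\|U_i\|_4^2\Big)^2+q\sum_i\|U_i\|_4^4\Big]\le O_{d,\chi}(1)\big[q^2+q\max_i\operatorname{Inf}_i(\bar g_v)\big].$$
Averaging over $v$ and using (12), we obtain $\mathbb E(D\phi)^4=O_{d,\chi}(q^2)$. For $K$ large, Hölder's inequality gives
$$\mathbb E[\kappa_t|D\bar g^{\le d}|]\le q^{3/4}\,O_{d,\chi}(q^{1/2})\le\varepsilon q.\tag{14}$$

Adding (10), (13) and (14) proves the lemma. ∎
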